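# Transformers Learn Shared Kernels at the Minimax Rate for In-Context Multi-index Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study in-context learning (ICL) of multi-index functions. Each task is an $\alpha$-Hölder function of the same unknown $r$-dimensional projection of an input in $\mathbb R^D$. For $\Gamma$ training prompts of length $n$ and $\alpha\le1$, Shen, Cloninger, Lai and Liao bounded the error of a trained transformer by $n^{-2\alpha/(2\alpha+r)}+nD^2/\sqrt\Gamma$, up to logarithms. We prove that for every $\alpha>0$ the minimax error is of order
$$n^{-\frac{2\alpha}{2\alpha+r}}+\min\Big\{1,\frac{D}{n\Gamma}\log\Big(e+\frac{n\Gamma}{D}\Big)\Big\},$$
with constants independent of $n$, $\Gamma$ and $D$. A shallow transformer of width $n^{O(D)}$ attains this rate. A transformer of constant depth and width, with $O(D)$ weights, attains it up to an additive $1/\Gamma$, and this term is unavoidable for methods that fix a low-dimensional linear embedding during training. The upper bounds require neither an input density nor diversity of the tasks.

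## 1 Introduction

A transformer [Vaswani et al., 2017] can solve a new regression task from examples in its prompt while its weights stay fixed [Garg et al., 2022]. This ability, called in-context learning, draws on two resources: the $n$ examples in the prompt and the $\Gamma$ tasks seen in training.

For nonparametric tasks, optimal or nearly optimal rates in $n$ are known for Besov classes [Kim et al., 2024] and on manifolds [Shen et al., 2025; Seo and Kim, 2026]. For Hölder functions in a fixed dimension $d$, Ching et al. [2026] reach the rate $n^{-2\alpha/(2\alpha+d)}$ with $\Theta(\log n)$ weights and $\Gamma\gtrsim n^{2\alpha/(2\alpha+d)}\log^3n$ tasks. They leave index structure as an open direction. These works do not show that their requirements on $\Gamma$ are necessary. Wang and Wang [2026] obtain a joint minimax rate in a different model, conditional density estimation with a shared basis.

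Structure shared between tasks has been studied in ICL by Oko et al. [2024] and Shi et al. [2026], and earlier in meta-learning. For randomly drawn tasks, the bounds of Maurer et al. [2016] divide the complexity of the representation by a power of $\Gamma$ alone. Bounds that use all $n\Gamma$ examples were obtained under task diversity conditions [Tripuraneni et al., 2020; Du et al., 2021]. The sharp subspace estimation rates of Cai et al. [2026] likewise depend on the smallest nonzero eigenvalue of the task covariance.

Our starting point is Theorem 2 of Shen, Cloninger, Lai and Liao [2026], cited below as [SCLL]. It concerns the multi-index model with $\alpha\le1$ and a regular input distribution, and bounds the error of the empirical risk minimizer by
$$C_1n^{-\frac{2\alpha}{2\alpha+r}}\log^{1+3r/2}n+C_2\frac{nD^2\log(nD\Gamma)}{\sqrt\Gamma},\tag{1}$$
where $C_1$ depends on $D$. We replace (1) by the exact rate. Write
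$$\psi_n=n^{-\frac{2\alpha}{2\alpha+r}},\qquad \Delta=\frac D{n\Gamma},\qquad \Psi=\psi_n+\min\{1,\Delta\log(e+1/\Delta)\}.$$
Our contributions hold for all $\alpha>0$, under weaker assumptions than those of (1).

- We construct a trained transformer with error $O(\Psi)$, and one of constant depth and width with error $O(\Psi+1/\Gamma)$ (Theorem 1). The main step for the latter is that passing from the training tasks to a new task costs $O(1/\Gamma)$, with no dependence on $D$ (Lemma 2).
- We prove that the first rate is optimal among all methods, and the second among methods with a low-dimensional linear embedding (Theorem 3). Both lower bounds hold under the assumptions of [SCLL].
- For the training rule of [SCLL], which minimizes the last-token loss over all weights, we improve (1) to $\psi_n+D\log(nD\Gamma)/\Gamma$ (Theorem 2).

The table gives the order of the number of tasks that ensures error $O(\psi_n)$.

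| Result | Range | Number of tasks |
|---|---|---|
| [SCLL], up to logarithms | $\alpha\le1$ | $n^2D^4/\psi_n^2$ |
| Ching et al. [2026] | $\alpha>0$, $r=D$ fixed | $\log^3(n)/\psi_n$ |
| Theorem 2 | $\alpha>0$ | $D\log(nD)/\psi_n$ |
| Theorem 1(a) | $\alpha>0$ | $(1+Dn^{-1}\log n)/\psi_n$ |
| Theorem 1(b), also necessary | $\alpha>0$ | $1+Dn^{-r/(2\alpha+r)}\log n$ |

In particular, the optimal number of tasks eventually decreases as prompts grow longer.

Sections 2 and 3 give the definitions and the model. Section 4 introduces our kernel estimator, and Section 5 bounds the statistical errors. Sections 6 and 7 prove the upper and lower bounds, and Section 8 discusses limitations. The lemmas are proved in the appendix.

## 2 Preliminary and Notation

**Definition 1 (Hölder links).** Let $p=\lceil\alpha\rceil-1$. The class $\mathcal G$ consists of the $p$ times differentiable functions $g:\mathbb R^r\to[-R,R]$ such that $|\partial^\nu g|\le L$ for $1\le|\nu|\le p$, and $|\partial^\nu g(z)-\partial^\nu g(z')|\le L\|z-z'\|^{\alpha-p}$ for $|\nu|=p$.

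Every $g\in\mathcal G$ is Hölder continuous with exponent $\bar\alpha=\min\{\alpha,1\}$ and constant $L\sqrt r$.

**Definition 2 (Transformer block).** A block maps a matrix $H$, whose columns are tokens, to $H'+\mathrm{FFN}(H')$, where
$$H'=H+\sum_k\mathsf V_kH\,\mathrm{ReLU}\big((\mathsf K_kH)^\top\mathsf Q_kH\big).$$
The sum runs over heads, and FFN is a tokenwise ReLU network with one hidden layer.

**Definition 3 (Embedding and positional encoding).** Let $\ell=n+1$, $\theta_j=j\pi/(2\ell)$ and $\mathcal I_j=(\cos\theta_j,\sin\theta_j)$. Token $j$ is $(E(x_j,y_j),\mathcal I_j,1)$, where $E$ is a trainable linear map and the query label is set to zero.

**Definition 4 (Selection weights).** For $F\in\mathbb R^M$ put $s_k=\big(1-\sum_l(F_k-F_l)_+\big)_+$ and
$$\mathrm{Sel}_k(F)=\min\Big\{1,\sum_{l\le k}s_l\Big\}-\min\Big\{1,\sum_{l<k}s_l\Big\}.$$

A minimizing index has $s_k=1$. Hence $\mathrm{Sel}(F)$ is a probability vector supported on $\{k:F_k<\min F+1\}$. It is unchanged if a constant is added to $F$. Seo and Kim [2026] use similar weights.

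**Notation.** We write $\|\cdot\|$ for the Euclidean norm. Constants $C,C_0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the model parameters $\alpha,r,L,R,b,\sigma,N$. Throughout, $n\ge15$, $\Gamma\ge1$, $D\ge r$ and $m=\lceil n/2\rceil$.

## 3 Problem Setup

### 3.1 In-Context Learning

A prompt consists of independent inputs $x_1,\dots,x_{n+1}\sim\rho_x$ with labels $y_i=f(x_i)+\epsilon_i$. The task $f\sim\rho_f$ and the noises $\epsilon_i\sim N(0,\sigma^2)$, $\sigma>0$, are independent of each other and of the inputs. The training set contains $\Gamma$ independent prompts, indexed by $\gamma$. The error of a trained predictor on a new prompt is
$$\mathcal R(\hat{\rm T})=\mathbb E\big(\hat{\rm T}(\{x_i,y_i\}_{i\le n};x_{n+1})-f(x_{n+1})\big)^2.$$
The expectation includes the training set and any randomness used in training.

**Assumption 1 (Function class).** There is $U\in\mathbb R^{D\times r}$ with orthonormal columns such that $f(x)=g(U^\top x)$, where $g$ has an arbitrary distribution on $\mathcal G$.

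**Assumption 2 (Input distribution).** The law $\rho_x$ is supported in $[-b,b]^D$. There are $a_1^*,\dots,a_N^*\in\mathbb Z^r$ with $\min_k\|U^\top x-a_k^*\|_\infty\le1$ almost surely.

The learner does not know $U$, $\rho_x$, $\rho_f$ or the points $a_k^*$.

**Remark 1.** For $\alpha\le1$, Assumption 1 is the class of [SCLL], after truncating $g$ at $\pm R$. Their input condition is
$$C_{\rho,1}t^r\le\rho_x\{x':\|U^\top(x'-x)\|\le t\}\le C_{\rho,2}t^r\qquad(x\in\operatorname{supp}\rho_x,\ 0<t\le h_0).\tag{2}$$
It implies Assumption 2. Indeed, for $t=\min\{h_0,1/4\}$, take a maximal subset of the projected support with mutual distances above $2t$. It has at most $1/(C_{\rho,1}t^r)$ points, and rounding them to $\mathbb Z^r$ gives the $a_k^*$. Moreover, every distribution on $[-b,b]^D$ satisfies Assumption 2 with $N\le(2b\sqrt D+3)^r$.

### 3.2 Transformer Network Class

Let $q=\binom{r+p}{p}$, $\tau=\max\{1,L,R\}$ and $\bar R=q\tau$. The class $\mathcal T(w,L_{\rm T},\kappa)$ contains the networks with $L_{\rm T}$ blocks and weights bounded by $\kappa$, whose embedding dimension, number of heads and feed-forward width are at most $w$. We call $w$ the width. The output is a fixed entry of the last token, clipped to $[-\bar R,\bar R]$.

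Compared with [SCLL], the embedding is trainable and the last attention layer also uses ReLU. A network of constant width and depth has $O(D)$ weights.

## 4 Transformer as a Local Polynomial Kernel Learner

Let $h=n^{-1/(2\alpha+r)}$ and $K(u)=(1-\|u\|_1)_+$. Let $\phi(u)\in\mathbb R^q$ list the monomials of degree at most $p$, evaluated after clipping $u$ to $[-1,1]^r$.

A *kernel parameter* is $\vartheta=(W,a_1,\dots,a_N)$, where $W\in\mathbb R^{D\times r}$ has columns of norm at most $2$, and $a_k\in\mathbb Z^r$ satisfies $\|a_k\|_\infty\le b\sqrt D+1$. For a center $c\in\mathbb R^r$ set
$$u_c(x)=\frac{W^\top x-c}h,\qquad\chi(c)=\min\Big\{1,\sum_k(4-\|c-a_k\|_\infty)_+\Big\},\qquad\mathcal B_c=[-\tau\chi(c),\tau\chi(c)]^q.$$
Write $\mathfrak c$ for the first $m$ pairs of the prompt. Let $\hat\beta_c\in\mathcal B_c$ minimize
$$\sum_{i\le m}K(u_c(x_i))\big(y_i-\phi(u_c(x_i))^\top\beta\big)^2\tag{3}$$
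over $\mathcal B_c$, up to additive error $1$. We use the specific function of $(\vartheta,c,\mathfrak c)$ constructed in Appendix A.3. Given a *shift* $\xi$ with $\|\xi\|_1\le1$, the prediction at $x$ is
$$\mathcal K_{\vartheta,\xi}(\mathfrak c;x)=\phi(\xi)^\top\hat\beta_c,\qquad c=W^\top x-h\xi.$$
For $\alpha\le1$, the exact minimizer of (3) is a clipped Nadaraya–Watson average.

Random shifts are always drawn independently with density $K/I_K$, where $I_K=\int K$. With $x\sim\rho_x$ and $c=W^\top x-h\xi$, define the prediction error and the approximation error by
$$\mathrm{Err}(\vartheta;f,\mathfrak c)=\mathbb E_{x,\xi}\big(\mathcal K_{\vartheta,\xi}(\mathfrak c;x)-f(x)\big)^2,$$
$$\mathcal A_\vartheta(f)=\mathbb E_c\min_{\beta\in\mathcal B_c}\mathbb E\big[(f(x)-\phi(\xi)^\top\beta)^2\mid c\big].$$
Because of the shift, each fitted polynomial is tested on its whole window. A small prediction error therefore certifies a small approximation error. The cutoff $\chi$ controls the variance even when $W$ is far from $U$.

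**Training.** Put $\delta=\big(\min\{1,\max\{\Delta,1/n\}\}\big)^{1/(2\bar\alpha)}$. Let $\Theta$ be the finite set of kernel parameters whose matrix $W$ has entries in $\delta D^{-1/2}\mathbb Z$. Every example in the second half of a prompt serves as a query, with its own random shift:
$$\mathcal L^\gamma(\vartheta)=\sum_{j=m+1}^n\big(\mathcal K_{\vartheta,\xi_j^\gamma}(\mathfrak c^\gamma;x_j^\gamma)-y_j^\gamma\big)^2.\tag{4}$$
Give the test prompt the index $\gamma=0$, and draw one further shift $\xi$. Our two predictors are
$$\hat{\rm T}_{\rm small}=\mathcal K_{\hat\vartheta,\xi},\qquad\hat\vartheta\in\arg\min_{\vartheta\in\Theta}\sum_{\gamma=1}^\Gamma\mathcal L^\gamma(\vartheta),$$
$$\hat{\rm T}_{\rm wide}=\sum_{\vartheta\in\Theta}\pi_\vartheta\mathcal K_{\vartheta,\xi},\qquad\pi=\mathrm{Sel}\Big(\sum_{\gamma=0}^\Gamma\mathcal L^\gamma\Big).$$
The shifts $\xi$ and $\xi_j^0$ are drawn once and stored as weights. The wide predictor stores the training losses as biases and evaluates $\mathcal L^0$ in its forward pass. Neither predictor updates a weight at test time.

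Aggregating local polynomial estimators over a grid of indices goes back to Gaïffas and Lecué [2007], who treat a single task. Validation within a prompt appears in Bai et al. [2023].

## 5 Error Analysis within and across Tasks

We separate two statistical errors. The first comes from observing finitely many labels of the training tasks. The second comes from observing finitely many tasks.

### 5.1 Statistical Error within Tasks

The first error is controlled by a standard oracle inequality, proved in Appendix A.1 for completeness.

**Lemma 1.** Let $X_1,\dots,X_S,\epsilon_1,\dots,\epsilon_S$ be independent, with $\epsilon_i\sim N(0,\sigma^2)$, and let $y_i=f_i(X_i)+\epsilon_i$. Suppose the $f_i$ and the functions $F_{k,i}$, $k\le M$, are fixed and bounded by $\bar R$. Put $\mathcal E(k)=S^{-1}\sum_i\mathbb E(F_{k,i}(X_i)-f_i(X_i))^2$. If a possibly randomized index $\hat k$ minimizes $S^{-1}\sum_i(F_{k,i}(X_i)-y_i)^2$ up to a random error $\eta$, then
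$$\mathbb E\,\mathcal E(\hat k)\le2\min_k\mathcal E(k)+2\mathbb E\eta+\frac{16(\sigma^2+\bar R^2)\log M}S.$$

### 5.2 Statistical Error across Tasks

A union bound over $\Theta$ would bound the second error by $\log|\Theta|/\Gamma$, which grows linearly in $D$. The next lemma removes this dependence.

**Lemma 2.** Under Assumptions 1 and 2, there is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le C/\Gamma$ such that, simultaneously for all $\vartheta$,
$$\mathbb E_{f\sim\rho_f}\mathcal A_\vartheta(f)\le\frac C\Gamma\sum_{\gamma=1}^\Gamma\mathcal A_\vartheta(f^\gamma)+\Xi.$$

The proof is in Appendix A.2. Up to constants, $\mathcal A_\vartheta$ is an average of squared functionals, each of which reads the link $g$ at a bounded number of points. The parameter $\vartheta$ affects only the averaging measure. It therefore suffices to control these functionals uniformly, and they form a family of bounded dimension.

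## 6 ICL Generalization Error for the Multi-index Model

### 6.1 Transformer Implements the Kernel Estimator

Both predictors are computed exactly by transformers of constant depth. The construction is in Appendix A.3.

**Lemma 3.** (a) Every $\mathcal K_{\vartheta,\xi}$ belongs to $\mathcal T(C,C,(nD)^C)$. The network reads the inputs only through $W^\top x_j$.

(b) For every training set and choice of shifts, $\hat{\rm T}_{\rm wide}\in\mathcal T(n^{CD},C,\infty)$.

### 6.2 Approximation Error of the Kernel Algorithm

The next two lemmas are proved in Appendices A.4 and A.5. The first applies to every kernel parameter, whether or not it is close to the truth.

**Lemma 4.** For every $\vartheta$ and every $f$ with $|f|\le R$,
$$\mathcal A_\vartheta(f)\le\mathrm{Err}(\vartheta;f,\mathfrak c)\ \text{ for all }\mathfrak c,\qquad\mathbb E_{\mathfrak c}\,\mathrm{Err}(\vartheta;f,\mathfrak c)\le3\mathcal A_\vartheta(f)+C\psi_n.$$

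**Lemma 5.** We have $\log|\Theta|\lesssim D\min\{\log n,\log(e+1/\Delta)\}$. Under Assumptions 1 and 2, there are a kernel parameter $\vartheta^\circ$ and a grid point $\vartheta^*\in\Theta$ such that
$$\mathcal A_{\vartheta^\circ}(f)\lesssim\psi_n,\qquad\mathcal A_{\vartheta^*}(f)\lesssim\Psi$$
for all $f=g(U^\top\cdot)$ with $g\in\mathcal G$.

### 6.3 Transformer-based ICL Generalization Error Bounds

**Theorem 1.** Let $\alpha>0$, and let Assumptions 1 and 2 hold.

(a) The transformer $\hat{\rm T}_{\rm small}$ has constant depth and width, and
$$\mathcal R(\hat{\rm T}_{\rm small})\le C\Big(n^{-\frac{2\alpha}{2\alpha+r}}+\min\Big\{1,\frac D{n\Gamma}\log\Big(e+\frac{n\Gamma}D\Big)\Big\}+\frac1\Gamma\Big).$$

(b) The transformer $\hat{\rm T}_{\rm wide}$ has constant depth and width at most $n^{CD}$. It satisfies the same bound without the term $1/\Gamma$.

*Proof.* The sizes are given by Lemma 3.

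• **Error on the training tasks.** Condition on all $(f^\gamma,\mathfrak c^\gamma)$. Apply Lemma 1 to the $S=\Gamma(n-m)\ge n\Gamma/3$ observations in (4), with covariates $(x_j^\gamma,\xi_j^\gamma)$. Then $\mathcal E(\vartheta)=\Gamma^{-1}\sum_\gamma\mathrm{Err}(\vartheta;f^\gamma,\mathfrak c^\gamma)$. Compare with $\vartheta^*$ and remove the conditioning. By Lemmas 4 and 5 and the bound $\mathrm{Err}\le4\bar R^2$,
$$\mathbb E\,\frac1\Gamma\sum_{\gamma=1}^\Gamma\mathrm{Err}(\hat\vartheta;f^\gamma,\mathfrak c^\gamma)\lesssim\min\Big\{1,\Psi+\frac{\log|\Theta|}{n\Gamma}\Big\}\lesssim\Psi.\tag{5}$$

• **Error on a new task.** By the first inequality of Lemma 4, (5) also bounds $\mathbb E\,\Gamma^{-1}\sum_\gamma\mathcal A_{\hat\vartheta}(f^\gamma)$. Lemma 2 then gives $\mathbb E\,\mathcal A_{\hat\vartheta}(f^0)\lesssim\Psi+1/\Gamma$. The test task and prompt are independent of $\hat\vartheta$, so the second inequality of Lemma 4 yields
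$$\mathcal R(\hat{\rm T}_{\rm small})=\mathbb E\,\mathrm{Err}(\hat\vartheta;f^0,\mathfrak c^0)\lesssim\Psi+1/\Gamma.$$

• **The wide transformer.** We treat the test task as one more training task, as in the reduction from meta-learning to multi-task learning of Aliakbarpour et al. [2024]. Draw $\tilde\vartheta$ from $\pi$. It minimizes $\sum_{\gamma=0}^\Gamma\mathcal L^\gamma$ up to error $1$. The argument for (5), with $\Gamma+1$ tasks and $\eta=1/S\lesssim\psi_n$, gives
$$\mathbb E\,\frac1{\Gamma+1}\sum_{\gamma=0}^\Gamma\mathrm{Err}(\tilde\vartheta;f^\gamma,\mathfrak c^\gamma)\lesssim\Psi.$$
The $\Gamma+1$ tasks, together with their first $n$ pairs and their shifts, are i.i.d., and $\pi$ is symmetric in them. Hence all summands have the same expectation. Since $\pi$ does not involve $(x_{n+1}^0,\xi)$, Jensen's inequality gives
$$\mathcal R(\hat{\rm T}_{\rm wide})\le\mathbb E\,\mathrm{Err}(\tilde\vartheta;f^0,\mathfrak c^0)\lesssim\Psi.\qquad\square$$

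The same construction improves the bound for the training rule of [SCLL]. As in that paper, the context labels are truncated for this result, here to $[-\kappa,\kappa]$.

**Theorem 2.** Let $\alpha>0$, and let Assumptions 1 and 2 hold. For a sufficiently large constant $C_0$, let $\hat{\rm T}$ minimize
$$\frac1\Gamma\sum_{\gamma=1}^\Gamma\big({\rm T}(\{x_i^\gamma,y_i^\gamma\}_{i\le n};x_{n+1}^\gamma)-y_{n+1}^\gamma\big)^2$$
over all of $\mathcal T(C_0,C_0,\kappa)$, with $\kappa=(nD)^{C_0}$. Then
$$\mathcal R(\hat{\rm T})\le C\Big(n^{-\frac{2\alpha}{2\alpha+r}}+\frac{D\log(nD\Gamma)}\Gamma\Big).$$

*Proof.* • **Approximation.** By Lemmas 4 and 5, the error of $\mathcal K_{\vartheta^\circ,\xi}$ is $O(\psi_n)$ on average over $\xi$, and hence for some fixed $\xi$. This network lies in the class by Lemma 3. We may assume $\kappa\ge R+\sigma n$. By Chebyshev's inequality, truncation then changes the prompt with probability at most $1/n\le\psi_n$.

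• **Statistical error.** The class has $O(D)$ weights and constant depth. On truncated prompts, all hidden states are bounded by $(nD)^C$, and the output is $(nD)^C$-Lipschitz in the weights. So the class has a $1/\Gamma$-net in the supremum norm with at most $\exp(CD\log(nD\Gamma))$ elements.

Rounding a network to the net changes its error by at most $4\bar R/\Gamma$. It changes its empirical loss by at most $\eta=\Gamma^{-2}\sum_\gamma(2\bar R+2|y_{n+1}^\gamma|)$, and $\mathbb E\eta\lesssim1/\Gamma$. Apply Lemma 1 to the rounded minimizer, with $S=\Gamma$ and with covariates consisting of the task, context and query. $\square$

## 7 Minimax Lower Bounds for the Multi-index Model

A *method* is any randomized measurable function of the training set and the test prompt. It has a *$d$-dimensional embedding* if it computes $\hat W\in\mathbb R^{D\times d}$ from the training set and reads the test inputs only through $\hat W^\top x_i$. For example, $\hat{\rm T}_{\rm small}$ has an $r$-dimensional embedding.

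**Theorem 3.** Take suprema over the models $(U,\rho_x,\rho_f)$ that satisfy Assumptions 1 and 2.

(a) Every method has $\sup\mathcal R\gtrsim\Psi$.

(b) Every method with a $d$-dimensional embedding, where $d\le rD/(r+1)$, has $\sup\mathcal R\gtrsim\Psi+1/\Gamma$.

Both bounds remain true if $N=1$ and (2) is imposed with suitable constants depending only on $r$ and $b$.

Thus Theorem 1(b) is minimax optimal. Whenever $D>r$, Theorem 1(a) is minimax optimal among methods with an $r$-dimensional embedding.

*Proof.* Let $b_0=\min\{b,1\}$, and let $\eta>0$ be a sufficiently small constant. In each construction, $U^\top x$ is supported on a box in $[-1,1]^r$ with sides comparable to $b_0$, and its density there is bounded above and below. This gives $N=1$ and (2). It suffices to prove a lower bound for each term separately.

• **The term $\psi_n$.** We use Assouad's argument [Tsybakov, 2009]. Let $x$ be uniform on $[-b_0,b_0]^D$, and let $U$ select the first $r$ coordinates. Divide $[-b_0,b_0]^r$ into $k^r$ equal cubes, with $k=\lceil1/h\rceil$. In each cube, place a rescaled smooth bump of height $\eta k^{-\alpha}$ with an independent uniform sign. This defines a distribution on $\mathcal G$.

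The training set is independent of the test task. Changing one sign changes the law of the test prompt by at most $C\eta^2nk^{-2\alpha-r}\le1/2$ in Kullback–Leibler (KL) divergence. By Pinsker's inequality, any guess of that sign is wrong with probability at least $1/4$. Guess the sign whose bump is closer in $L^2$ to the prediction on that cube. A wrong guess forces squared error $\gtrsim k^{-2\alpha-r}$ there. Summing over the cubes gives $\mathcal R\gtrsim\psi_n$.

• **The term $\min\{1,\Delta\log(e+1/\Delta)\}$.** If $D=r$, this term is $O(n^{-1}\log n)=O(\psi_n)$. Otherwise let $D'$ be the largest power of two not exceeding $D-r$, so that $D'\asymp D$. Let $v_1,\dots,v_{D'}\in\{\pm1\}^{D'}$ be the rows of a Hadamard matrix.

Set $x=b_0(w,\lambda v_J,0)$ with $J$ uniform on $\{1,\dots,D'\}$, and draw $(w,\lambda)$ independently of $J$ as follows. With probability $1/2$, let $w$ be uniform on $[-1,1]^r$ and $\lambda=0$. Otherwise let $(w,\lambda)$ be uniform on $[-\frac12,\frac12]^r\times[0,1]$. Put
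$$M=\big\lceil2^{16}(e+1/\Delta)^{1/(4\alpha)}\big\rceil,\qquad A^2=\eta\min\{M^{-2\alpha},\Delta\log M\}.$$
Since $M^{-2\alpha}\asymp(e+1/\Delta)^{-1/2}$, we have $A^2\gtrsim\min\{1,\Delta\log(e+1/\Delta)\}$.

For $t\in\{1,\dots,M\}^{D'}$ let $\mu_t=(2MD')^{-1}\sum_jt_jv_j$. Then $\mu_t^\top v_j=t_j/(2M)$ and $\|\mu_t\|\le1/2$. Put $s_t=(1+\|\mu_t\|^2)^{1/2}$. Let $U_t$ have first column $(e_1,\mu_t,0)/s_t$ and remaining columns $e_2,\dots,e_r$. The link $g_t(z)=A\cos(4\pi Ms_tz_1/b_0)$ lies in $\mathcal G$, because $A\le\sqrt\eta M^{-\alpha}$. Let $\rho_f$ be the point mass at
$$f_t(x)=g_t(U_t^\top x)=A\cos(4\pi Mw_1+2\pi\lambda t_J).$$
Integrating over $\lambda$ gives, with $d_H$ the Hamming distance,
$$\|f_t-f_{t'}\|^2_{L^2(\rho_x)}=\frac{A^2d_H(t,t')}{2D'}.$$

At most $2^{D'}M^{D'/2}$ words lie at distance less than $D'/2$ from a given word. A greedy choice therefore gives at least $M^{D'/4}\ge16$ words whose functions have mutual squared distances at least $A^2/4$. The method sees at most $3n\Gamma$ labels, and the input law does not depend on $t$. So any two data laws have KL divergence at most
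$$\frac{3n\Gamma A^2}{4\sigma^2}\le\frac{D'}{16}\log M.$$
By Fano's inequality, any guess of a uniformly chosen word is wrong with probability at least $1-\frac14-\frac{\log2}{\log16}=\frac12$. Guessing the $f_t$ nearest to the prediction shows that $\sup\mathcal R\ge A^2/32$. This proves (a).

• **The term $1/\Gamma$.** Let $x$ be uniform on $[-b_0,b_0]^D$, and draw $J$ uniformly from $\{1,\dots,D\}$. Let $U$ consist of coordinate vectors, the first being $e_J$. A task equals $x\mapsto\eta x_J$ with probability $1/(2\Gamma)$, and is zero otherwise. A smooth cutoff extends the link to an element of $\mathcal G$.

With probability at least $1/2$ all training tasks are zero. Given this event, $\hat W$ is independent of $J$. Given everything except the query $x$, the prediction is a function of $\hat W^\top x$. Averaging over $J$ gives
$$\sup\mathcal R\ge\frac{\eta^2}{4\Gamma D}\inf_WV(W),\qquad V(W)=\mathbb E\|x-\mathbb E[x\mid W^\top x]\|^2.$$
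We may assume that $W$ has $d$ orthonormal columns. Split the differential entropy of $x$ into that of $W^\top x$ and the conditional entropy of the orthogonal component. Gaussians maximize entropy for a given second moment, so
$$D\log(2b_0)\le\frac d2\log\frac{2\pi eb_0^2}3+\frac{D-d}2\log\frac{2\pi eV(W)}{D-d}.$$
Since $d/(D-d)\le r$, this gives
$$V(W)\ge(D-d)\frac{2b_0^2}{\pi e}\Big(\frac6{\pi e}\Big)^r\gtrsim D.$$
Hence $\sup\mathcal R\gtrsim1/\Gamma$, which proves (b). $\square$

## 8 Conclusion and Discussions

The error of in-context multi-index regression has up to three parts. Learning the link of the test task costs $\psi_n$. Learning the shared projection costs $\Delta\log(e+1/\Delta)$, so all $n\Gamma$ training examples contribute. Fixing a low-dimensional projection before seeing the test prompt costs a further $1/\Gamma$. Transformers attain the optimal order both with and without this restriction.

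**Limitations and future directions.** Theorem 1 uses the loss (4) and trains only the kernel parameters or the selection biases. We have not shown that the rate in Theorem 2 is sharp for the last-token loss. The wide transformer has polynomial size only for fixed $D$, although the small one already attains $\Psi$ when $D\gtrsim n$ or $\Gamma\gtrsim1/\psi_n$. We treat $r$ and $\alpha$ as known constants, and we do not analyze gradient-based training or revisit the linear model of [SCLL].

## A Deferred Proofs

### A.1 Proof of Lemma 1

Put $d_{k,i}=F_{k,i}(X_i)-f_i(X_i)$, $Z_k=\sum_i(d_{k,i}^2-2\epsilon_id_{k,i})$ and $t=1/(8\sigma^2+8\bar R^2)$. Since $2t\sigma^2\le1/4$ and $td_{k,i}^2\le1/2$,
$$\mathbb E\big[e^{-t(d_{k,i}^2-2\epsilon_id_{k,i})}\mid X_i\big]\le e^{-3td_{k,i}^2/4}\le1-td_{k,i}^2/2.$$
By independence, $\mathbb E\exp\big(t(S\mathcal E(k)/2-Z_k)\big)\le1$. Jensen's inequality gives $\mathbb E\max_k(S\mathcal E(k)/2-Z_k)\le t^{-1}\log M$. The claim follows because $Z_{\hat k}\le Z_k+S\eta$ and $\mathbb EZ_k=S\mathcal E(k)$ for each fixed $k$. $\square$

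### A.2 Proof of Lemma 2

Let $\mathcal Z=\bigcup_k(a_k^*+[-1,1]^r)$ and $s=8q^2+1$. For
$$\omega=\big(\chi,(v_i,z_i,u_i)_{i\le s}\big)\in[0,1]\times\big([0,\sqrt q]\times\mathcal Z\times[-1,1]^r\big)^s,$$
define
$$t_\omega(g)=\min_{\|\beta\|_\infty\le\tau}\Big(\sum_{i\le s}v_i^2\big(g(z_i)-\chi\,\phi(u_i)^\top\beta\big)^2\Big)^{1/2}.$$

• **Reduction to $s$ points.** We use the sampling measure of optimal weighted least squares [Cohen and Migliorati, 2017]. Fix $\vartheta$ and $c$. Let $\nu$ be the conditional law of $(z,u)=(U^\top x,\xi)$ given $c$, and put
$$e_c(g)=\min_{\beta\in\mathcal B_c}\int\big(g(z)-\phi(u)^\top\beta\big)^2d\nu.$$
Then $\mathcal A_\vartheta(g(U^\top\cdot))=\mathbb E_ce_c(g)$.

Let $\zeta=(\zeta_1,\dots,\zeta_{q'})$, with $\zeta_1=1$, be an orthonormal basis of the span of the entries of $\phi$ in $L^2(\nu)$. Put $v=\sqrt{q'}/\|\zeta\|\le\sqrt q$. Then $v^{-2}\nu$ is a probability measure. Under it, the vector $v\zeta$ has norm $\sqrt{q'}$ and second moment matrix $I$.

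Draw $s$ independent points $(z_i,u_i)$ from this measure, and set $v_i=v(u_i)$ and $\chi=\chi(c)$. This defines a random $\omega$ whose law does not depend on $g$. We claim that
$$\tfrac18e_c(g)\le\mathbb E_\omega t_\omega(g)^2\le s\,e_c(g).\tag{6}$$
The upper bound follows by inserting the minimizer that defines $e_c(g)$.

For the lower bound, let $G=(s-1)^{-1}\sum_{i<s}v_i^2\zeta(u_i)\zeta(u_i)^\top$. We have $\mathbb E\|G-I\|_F^2\le q^2/(s-1)=1/8$. So $G\succeq I/2$ with probability at least $1/2$. Work on this event, which depends only on the first $s-1$ points.

Let $\beta_0,\beta_1\in\mathcal B_c$ be weighted least squares fits of $g$ on the first $s-1$ points and on all $s$ points, respectively. On the first $s-1$ points, both weighted residual vectors have norm at most $t=t_\omega(g)$. Write $\phi^\top(\beta_0-\beta_1)=\zeta^\top\theta$. Then $4q^2\|\theta\|^2\le(2t)^2$, so $v_s|\zeta(u_s)^\top\theta|\le t$. Consequently
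$$v_s\,|g(z_s)-\phi(u_s)^\top\beta_0|\le2t.$$
Square this and integrate over the last point, which is independent of $\beta_0$. We obtain $e_c(g)\le4\mathbb E[t^2\mid\text{first }s-1\text{ points}]$ on an event of probability at least $1/2$. This proves (6).

• **A uniform bound over $\omega$.** Define
$$\Xi_0=\sup_\omega\Big(\mathbb E_gt_\omega(g)^2-\frac3\Gamma\sum_\gamma t_\omega(g^\gamma)^2\Big).$$
It is nonnegative because the family contains the zero function. We show that $\mathbb E\,\Xi_0\le C/\Gamma$, using offset symmetrization [Liang et al., 2015] and chaining in the supremum norm [Srebro et al., 2010].

Uniformly in $g\in\mathcal G$, the map $\omega\mapsto t_\omega(g)$ is bounded by $C$ and is $\bar\alpha$-Hölder with constant $C$. Its domain is a bounded number of bounded boxes in a bounded dimension. Hence, for $\varepsilon\le1$, the family $\{t_\omega\}$ has an $\varepsilon$-net of size $(C/\varepsilon)^C$ in the supremum norm on $\mathcal G$.

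Introduce an independent copy of the tasks, with values $t'$, and write $t'^2-3t^2=2(t'^2-t^2)-(t'^2+t^2)$. Exchanging each task with its copy according to an independent uniform sign $\varsigma_\gamma$ gives
$$\mathbb E\,\Xi_0\le\frac2\Gamma\,\mathbb E\sup_\omega\sum_\gamma(2\varsigma_\gamma-1)t_\omega(g^\gamma)^2.\tag{7}$$

Fix the tasks, and view each $t_\omega$ as a vector $t\in\mathbb R^\Gamma$. Let $Y_\rho\ge0$ be the supremum of $\sum_\gamma\varsigma_\gamma t_\gamma^2$ over those vectors with $\|t\|\le\rho$. For two such vectors,
$$\Big(\sum_\gamma(t_\gamma^2-\tilde t_\gamma^2)^2\Big)^{1/2}\le2\rho\|t-\tilde t\|_\infty.$$
So the increments of this process have subgaussian norm at most $C\rho\|t-\tilde t\|_\infty$. Dudley's inequality [Vershynin, 2018, Theorem 8.1.6] then gives, with probability at least $1-2e^{-a^2}$,
$$Y_\rho\le C\rho\Big(\int_0^\infty\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon+a\,\mathrm{diam}\Big)\le C\rho(1+a).$$
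Here the covering numbers $\mathcal N$ and the diameter refer to $\|\cdot\|_\infty$. Thus $\mathbb EY_\rho^3\le C\rho^3$.

Split the supremum in (7) into the ball $\|t\|\le1$ and the shells $2^{k-1}<\|t\|\le2^k$. Using $(y-a)_+\le y^3/a^2$ for $y\ge0$ and $a>0$, its expectation is at most
$$2\mathbb EY_1+\sum_{k\ge1}\mathbb E(2Y_{2^k}-4^{k-1})_+\le C+C\sum_{k\ge1}\frac{8^k}{16^k}\le C.$$

• **Combining the two steps.** By (6),
$$\mathbb E_ge_c(g)\le8\,\mathbb E_\omega\mathbb E_gt_\omega(g)^2\le\frac{24s}\Gamma\sum_\gamma e_c(g^\gamma)+8\Xi_0.$$
The variable $\Xi_0$ depends on neither $\vartheta$ nor $c$. Integrate over $c$ and take $\Xi=8\Xi_0$. $\square$

### A.3 Proof of Lemma 3

Each intermediate quantity is written to a new row, which is initially zero.

• **Basic operations.** Feed-forward layers compute affine maps and ReLUs, and hence absolute values, maxima, clipping and $\mathrm{Sel}$. They also compute the indicators of $j\le m$ and of any fixed position from $\sin\theta_j$. Indeed, consecutive values of $\sin\theta_j$ differ by at least $1-\cos(\pi/(2\ell))\ge1/(2\ell^2)$.

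A head with constant score $1$ writes the sum of a row to every token.

For products we use positional gating, as in the Interaction Lemma of Shen et al. [2025]. Suppose token $j$ holds $a_j$ and $a'_j$, with $|a_j|\le B$. Take two heads with values $\pm a'_i$, in which key $i$ and query $j$ have score
$$\pm a_j+2\ell^2B(\mathcal I_i^\top\mathcal I_j-1).$$
The score is nonpositive for $i\ne j$. So the heads output $(a_j)_+a'_j-(-a_j)_+a'_j=a_ja'_j$. No bound on $a'_j$ is needed.

• **Reciprocals.** Suppose every token holds the same number $a\in[1,n^C]$. The basic operations compute
$$\mathrm{inv}(a)=\frac\pi\ell\Big(1+\sum_{j\le\ell}(1-a\sin\theta_j)_+\cos\theta_j\Big).$$
On $[0,\pi/2]$, the function $(1-a\sin\theta)_+\cos\theta$ decreases from $1$ to $0$ and has integral $1/(2a)$. Comparing with its right Riemann sum gives $1/a\le\mathrm{inv}(a)\le1/a+\pi/\ell$.

Set $a_0=a$ and $a_{k+1}=a_k\,\mathrm{inv}(a_k)$, so that $1\le a_{k+1}\le1+\pi a_k/\ell$. Since $\ell\ge16$, a bounded number of steps gives $a_k\le1+2\pi/\ell\le1+\ell^{-1/3}$. Then $X=\prod_{i<k}\mathrm{inv}(a_i)$ satisfies $|1-aX|\le\ell^{-1/3}$. Each Newton step $X\leftarrow X(2-aX)$ squares this error. Thus, for any fixed $C'$, we obtain $1/a$ with relative error $n^{-C'}$ in constant depth.

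• **The constrained fit.** The embedding provides $W^\top x_j$ and $y_j$. Multiply $W^\top x_j$ by the indicator of $j=\ell$, sum over tokens, and subtract $h\xi$. Every token now holds $c$.

Put $\lambda=1/(3q\tau^2)$, $K_i=K(u_c(x_i))$ and $\phi_i=\phi(u_c(x_i))$. Compute $\chi(c)$ and
$$G=\lambda I+\sum_{i\le m}K_i\phi_i\phi_i^\top,\qquad v=\sum_{i\le m}K_i\phi_iy_i.$$
Let $F(\beta)=\beta^\top G\beta-2v^\top\beta$. Up to an additive constant, $F$ equals (3) plus $\lambda\|\beta\|^2$, and this last term lies in $[0,1/3]$ on $\mathcal B_c$. Let $\beta^\circ$ minimize $F$ on $\mathcal B_c$.

We form $3^q$ candidates in parallel. For each candidate, every coordinate is either fixed at $\tau\chi(c)$, fixed at $-\tau\chi(c)$, or free. If $J$ is the set of free coordinates, compute
$$\beta_J=(1+\varrho)\,G_{JJ}^{-1}(v_J-G_{JJ^c}\beta_{J^c}),$$
and clip the result to $\mathcal B_c$. We do this by Cramer's rule, and $\varrho$ is the relative error in the reciprocal of $\det(G_{JJ}/\lambda)\in[1,n^C]$. Choose the accuracy so that $(1+qn)q\tau^2\varrho^2\le1/3$.

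One candidate fixes exactly the boundary coordinates of $\beta^\circ$, at their values in $\beta^\circ$. For this candidate $\nabla_JF(\beta^\circ)=0$, so $\beta_J=(1+\varrho)\beta_J^\circ$ before clipping. Clipping does not increase the distance to $\beta^\circ$ and leaves the fixed coordinates unchanged. Since $\|G\|_{\rm op}\le1+qn$,
$$F(\beta)-F(\beta^\circ)=(\beta-\beta^\circ)^\top G(\beta-\beta^\circ)\le1/3.$$

Apply $\mathrm{Sel}$ to the values of $3F$ at the candidates, and define $\hat\beta_c$ as the resulting weighted average of the candidates. By convexity, $\hat\beta_c\in\mathcal B_c$ and $F(\hat\beta_c)\le F(\beta^\circ)+2/3$. Hence $\hat\beta_c$ minimizes (3) up to error $1$. The network outputs $\phi(\xi)^\top\hat\beta_c$, which already lies in $[-\bar R,\bar R]$.

We used a bounded number of operations. In every product, one factor is bounded by $n^C$ whatever the labels are. This proves (a).

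• **The wide network.** For each $\vartheta\in\Theta$, run parallel copies of this network with queries $x_{m+1},\dots,x_{n+1}$ and their respective shifts. Summing $\mathcal K^2-2\mathcal Ky_j$ over $m<j\le n$ gives $\mathcal L^0(\vartheta)$, up to a term that is independent of $\vartheta$ and so does not affect $\mathrm{Sel}$. Add the stored training losses, apply $\mathrm{Sel}$, and form the weighted average of the predictions at $x_{n+1}$.

The depth is constant. The width is $O(n|\Theta|+|\Theta|^2)$, which is at most $n^{CD}$ by Lemma 5. $\square$

### A.4 Proof of Lemma 4

Given $\mathfrak c$, the vector $\hat\beta_c\in\mathcal B_c$ depends on $(x,\xi)$ only through $c$. Conditioning on $c$ proves the first inequality.

For the second we use a leave-one-out argument with leverage scores, in the spirit of Forster and Warmuth [2002]. The pair $(x,c)$ has law $K(u_c(x))\,\rho_x(dx)\,dc/(I_Kh^r)$, and $\xi=u_c(x)$. Hence
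$$\mathcal A_\vartheta(f)=\frac1{I_Kh^r}\int Q(c)\,dc,\qquad Q(c)=\min_{\beta\in\mathcal B_c}\mathbb E_x\,K(u_c(x))\big(f(x)-\phi(u_c(x))^\top\beta\big)^2.$$

Take $m+1$ independent labelled examples and fix $c$. With $K_i,\phi_i$ as in Appendix A.3, define in $\mathbb R^{m+1}$
$$\mathbf y=(\sqrt{K_i}\,y_i)_i,\qquad\mathbf f=(\sqrt{K_i}\,f(x_i))_i,\qquad\mathcal C=\{(\sqrt{K_i}\,\phi_i^\top\beta)_i:\beta\in\mathcal B_c\}.$$
Let $\mathbf v^j\in\mathcal C$ correspond to the fit computed without example $j$. By exchangeability,
$$\mathbb E_{\mathfrak c}\mathrm{Err}(\vartheta;f,\mathfrak c)=\frac1{(m+1)I_Kh^r}\int\mathbb E\sum_j(\mathbf v^j_j-\mathbf f_j)^2\,dc.\tag{8}$$

Let $\Pi$ be the nearest-point map onto the compact convex set $\mathcal C$. Let $P$ be the orthogonal projection onto the span of $\mathcal C$. The map $\Pi$ is $1$-Lipschitz, and $\Pi=\Pi\circ P$. The matrix $P$ does not depend on the noise, has trace at most $q$, and vanishes when $\chi(c)=0$.

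Let $\mathbf y^j$ be $\mathbf y$ with its $j$th entry replaced by $\mathbf v_j^j$. Approximate optimality in (3) gives $\|\mathbf y^j-\mathbf v^j\|^2\le\mathrm{dist}(\mathbf y^j,\mathcal C)^2+1$. The Pythagorean inequality for convex sets then gives $\|\mathbf v^j-\Pi\mathbf y^j\|\le1$. Also $\|\Pi\mathbf y^j-\Pi\mathbf y\|\le\bar R+|y_j|$.

Every vector $\mathbf w$ in the range of $P$ satisfies $|\mathbf w_j|\le\sqrt{P_{jj}}\|\mathbf w\|$. Therefore
$$|\mathbf v_j^j-(\Pi\mathbf y)_j|\le\sqrt{P_{jj}}\,(1+\bar R+|y_j|).$$
Together with $\|\Pi\mathbf y-\Pi\mathbf f\|\le\|P(\mathbf y-\mathbf f)\|$, this yields
$$\sum_j(\mathbf v_j^j-\mathbf f_j)^2\le3\sum_jP_{jj}(1+\bar R+|y_j|)^2+3\|P(\mathbf y-\mathbf f)\|^2+3\,\mathrm{dist}(\mathbf f,\mathcal C)^2.$$
Given the inputs, the first two terms have expectation at most $C\operatorname{tr}P$. The last term has expectation at most $3(m+1)Q(c)$. The set $\{\chi>0\}$ has volume at most $8^rN$. Substituting into (8) gives $3\mathcal A_\vartheta(f)+C/(nh^r)$, and $1/(nh^r)=\psi_n$. $\square$

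### A.5 Proof of Lemma 5

• **Cardinality.** After multiplication by $\sqrt D/\delta$, a column of $W$ is an integer vector of $\ell_1$ norm at most $2D/\delta$. The number of such vectors is at most
$$2^D\binom{D+\lfloor2D/\delta\rfloor}D\le(17/\delta)^D.$$
So $\log|\Theta|\le rD\log(17/\delta)+Nr\log(2b\sqrt D+3)$. The definition of $\delta$ gives the stated bound.

• **Approximation.** Any $a_k^*$ with $\|a_k^*\|_\infty>b\sqrt D+1$ plays no role in Assumption 2, so we replace it by $0$. Consider $\vartheta=(W,a_1^*,\dots,a_N^*)$, and put $\varrho^2=\mathbb E\|(W-U)^\top x\|^2$.

If $\|(W-U)^\top x\|\le1$, then $c=W^\top x-h\xi$ is within $\ell_\infty$ distance $3$ of some $a_k^*$, and so $\chi(c)=1$. By Markov's inequality, $\mathbb P(\chi(c)<1)\le\varrho^2$.

When $\chi(c)=1$, choose the Taylor coefficients $\beta_\nu=h^{|\nu|}\partial^\nu g(c)/\nu!$. They lie in $\mathcal B_c$ and satisfy $|g(W^\top x)-\phi(\xi)^\top\beta|\lesssim h^\alpha$. When $\chi(c)<1$, choose $\beta=0$. By Hölder continuity of $g$ and Jensen's inequality,
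$$\mathcal A_\vartheta(f)\lesssim h^{2\alpha}+\varrho^{2\bar\alpha}+\varrho^2.\tag{9}$$
Taking $W=U$ gives $\vartheta^\circ$.

To obtain $\vartheta^*$, round the entries of $U$ independently and without bias to adjacent points of $\delta D^{-1/2}\mathbb Z$. Every resulting column has norm at most $1+\delta\le2$. Averaged over the rounding,
$$\mathbb E\varrho^2\le\frac{r\delta^2}{4D}\mathbb E\|x\|^2\le\frac{rb^2\delta^2}4.$$
So some rounding has $\varrho\lesssim\delta$. Since $\delta^2\le\delta^{2\bar\alpha}\le n^{-1}+\min\{1,\Delta\}\le\Psi$, inequality (9) gives $\mathcal A_{\vartheta^*}(f)\lesssim\Psi$. $\square$
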